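\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate,url}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Smallest eigenvalues for high-dimensional linear processes]{On the smallest eigenvalues of square sample covariance matrices of linear processes with finite variance}
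\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be the square matrix formed by $n$ observations of an $n$-dimensional linear process. The coefficient matrices may be dense, non-commuting and time dependent, and the order of the process may be infinite. We assume that the norms of the coefficients are summable over the lags, that the covariance is uniformly non-degenerate, and that the noise variables are independent and standardized, with uniformly integrable squares. We prove that the smallest eigenvalues of $XX^\T$ have the same joint limit law as in the real Wishart ensemble, up to a factor which solves an operator scaling problem. The result persists if $X$ is multiplied on both sides by deterministic matrices whose inverses have stable rank of order $n$; this covers fractional integration and unit roots. For a separable two dimensional filter with non-vanishing transfer function and noise of tail index $\alpha\in(2,4)$, we obtain the joint limit law of the smallest and the largest eigenvalue.
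\end{abstract}
\maketitle

\section{Introduction and main result}

The standard model for a multivariate time series is the linear process
\[
\bX_t=\sum_j A^{(j)}\bZ_{t-j},
\]
with deterministic matrices $A^{(j)}$ and noise vectors $\bZ_t$ having independent components. Pfaffel \cite{Pfaffel} proposed to study the extreme eigenvalues of its sample covariance matrix when the dimension is large and the noise has no fourth moment. Extending work of Davis et al.\ \cite{DPS} on independent rows, he considered the special case
\begin{equation}\label{separable}
X_{it}=\sum_j\sum_k c_j\theta_kZ_{i-k,t-j}
\end{equation}
and gave asymptotic bounds for the spectral norm. The limit law of the largest eigenvalues was later found for general two dimensional filters \cite{DMP,HM}. It is determined by the largest noise variables, and so it depends on the tail of the noise.

This paper treats the opposite end of the spectrum, when the dimension equals the sample size. That end decides how stably the sample covariance matrix can be inverted. We show that it does not feel the tail of the noise as long as the variance is finite, and we do so for the general linear process.

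For a square matrix with iid standard normal entries, Edelman \cite{Edelman} computed the limit law of the smallest eigenvalue of $XX^\T$. Tao and Vu \cite{TV} proved that this law is universal for independent entries with a sufficiently high moment. The result closest to ours is due to Che and Lopatto \cite{CL}. Using Dyson Brownian motion, they extended universality to sparse matrices and to entries with short-range correlations, again under high moment assumptions. Complex Gaussian matrices with independent columns and general covariance are treated in \cite{HHN}, and matrices with iid stable entries in \cite{Louvaris}. For iid entries with two moments the order of magnitude was determined in \cite{RT,Tatarko}. None of these results allows unrestricted dependence across the rows together with dependence of infinite range across the columns.

Our model is as follows. Let $X\in\R^{n\times n}$ have the columns
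\begin{equation}\label{model}
\bX_t=\sum_{s\in\Z}A_{ts}\bZ_s,\qquad t=1,\dots,n,
\end{equation}
where $\bZ_s=(Z_{us})_{u\in U}$, the set $U$ is finite or countable, and the $A_{ts}:\ell^2(U)\to\R^n$ are deterministic. All these objects may depend on $n$. We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\tau=n^{-1}\tr$. The following conditions are assumed to hold uniformly in $n$.
\begin{enumerate}[({A}1)]
\item The $Z_{us}$ are real and independent, with mean zero and variance one, and their squares are uniformly integrable.
\item $\norm{A_{ts}}\le\omega_{t-s}$ for a fixed positive sequence with $\sum_k\omega_k<\infty$.
\item $\E|v^*Xx|^2\ge c_0>0$ for all unit vectors $v,x\in\C^n$.
\end{enumerate}
Condition (A1) holds for iid noise with mean zero and variance one. Condition (A3) is the flatness condition of \cite{AEK}. To admit strong dependence in both directions we finally put
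\[
\hat X=L_1XL_2,
\]
where $L_1,L_2\in\R^{n\times n}$ are deterministic invertible matrices such that
\begin{enumerate}[({A}1)]
\setcounter{enumi}{3}
\item $\norm{L_i^{-1}}_F^2\ge c_0\,n\norm{L_i^{-1}}^2$ for $i=1,2$.
\end{enumerate}

The scale of the smallest eigenvalues is determined by the equations
\begin{equation}\label{scaling}
\tfrac1n\E\big(\hat X^\T\hat B\hat X\big)=\hat D^{-1},\qquad \tfrac1n\E\big(\hat X\hat D\hat X^\T\big)=\hat B^{-1}
\end{equation}
for positive definite matrices $\hat B,\hat D$. This is the operator scaling problem of Gurvits \cite{Gurvits}, and it involves only the covariance of $\hat X$. Its solution is unique up to $(\hat B,\hat D)\mapsto(b\hat B,b^{-1}\hat D)$, see Lemma \ref{lem:scaling}. Hence
\[
\kappa_n=\tau(\hat B)\,\tau(\hat D)
\]
is well defined. Let $G_K$ be a $K\times K$ matrix with iid standard normal entries. By \cite[Theorem 1]{RR}, the smallest eigenvalues of $KG_KG_K^\T$ converge jointly in distribution, as $K\to\infty$, to random variables $0<\xi_1<\xi_2<\cdots$.

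\begin{theorem}\label{main}
Assume \textnormal{(A1)--(A4)}, and let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be the eigenvalues of $\hat X\hat X^\T$. Then, for every fixed $k$,
\[
n\kappa_n\,(\hat\lambda_1,\dots,\hat\lambda_k)\xrightarrow[n\to\infty]{D}(\xi_1,\dots,\xi_k).
\]
In particular, $\P(n\kappa_n\hat\lambda_1>x)\to e^{-x/2-\sqrt x}$ for every $x\ge0$.
\end{theorem}

For the model \eqref{separable} this complements the known behaviour of the spectral norm. Write $\hat c(y)=\sum_jc_je^{-ijy}$, and define $\hat\theta$ in the same way.

\begin{corollary}\label{cor}
Let $X\in\R^{n\times n}$ be given by \eqref{separable}, where $\sum_j|c_j|^\delta+\sum_k|\theta_k|^\delta<\infty$ for some $\delta<1$, and $\hat c,\hat\theta$ have no zeros. Let the noise be iid with mean zero and variance one, regularly varying with index $\alpha\in(2,4)$, and tail balanced. Choose $a_n$ with $n\P(|Z_{11}|>a_n)\to1$, and put
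\[
\kappa=\frac1{4\pi^2}\int_0^{2\pi}\frac{dy}{|\hat\theta(y)|^2}\int_0^{2\pi}\frac{dy}{|\hat c(y)|^2}.
\]
Then the extreme eigenvalues $\lambda_1$ and $\lambda_n$ of $XX^\T$ satisfy
\[
\big(n\kappa\lambda_1,\ a_{n^2}^{-2}\lambda_n\big)\xrightarrow[n\to\infty]{D}\Big(\xi_1,\ \Gamma_1^{-2/\alpha}\sum_k\theta_k^2\sum_jc_j^2\Big),
\]
where $\Gamma_1$ is standard exponential and independent of $\xi_1$. In particular, this gives the limit law of the condition number $\lambda_n/\lambda_1$, normalized by $na_{n^2}^2$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item For a stationary process, $A_{ts}=A^{(t-s)}$, condition (A3) holds if the spectral density matrix is bounded below uniformly in the frequency and in $n$. An example is $\bX_t=A\bX_{t-1}+\bZ_t$ for an arbitrary matrix $A$ with $\norm A\le r<1$. Independent entries with variances bounded above and below are also covered. In that case \eqref{scaling} is the Sinkhorn scaling of the variance profile.
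\item Let $d>0$, and let $L_2^{-1}$ be the triangular Toeplitz matrix of the coefficients of $(1-z)^d$. These coefficients are summable and the first one equals one, so a bound as in (A4) holds. The theorem therefore applies to fractionally integrated processes started at time zero, including long memory ($d<1/2$) and unit roots ($d=1$). Similarly, $L_1$ may have arbitrarily large singular values, as in a factor model.
\item Real vectors are not sufficient in (A3). Let $J$ be orthogonal with $J^2=-I$, and put $\bX_{2t-1}=\bZ_{2t}$ and $\bX_{2t}=J\bZ_{2t}$. Then (A3) holds for real $v,x$, but all eigenvalues of $XX^\T$ are double.
\item We make no claim for rectangular matrices, for noise with infinite variance, or for filters that violate (A3). The proof gives no rate of convergence.
\end{enumerate}
\end{remark}

The idea of recovering the smallest eigenvalues from a few sampled columns of the inverse is taken from Tao and Vu \cite{TV}. It relies on independent rows, and two further arguments are needed here. In Section \ref{sec:null} we show that all approximate null vectors are equidistributed, with a profile given by \eqref{scaling}. We deduce this from the spectral inclusion theorem of \cite{BBvH,BvH} and an inequality for creation operators in the spirit of Lehner \cite{Lehner}. No local law is used. In Section \ref{sec:local} we reduce the influence of finitely many noise vectors to a Gaussian matrix of bounded size plus an unknown shift. Section \ref{sec:proof} shows that the shift vanishes in the relevant directions and completes the proof.

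\section{Approximate null vectors}\label{sec:null}

Until part (iv) of Section \ref{sec:proof} we take $L_1=L_2=I$, and we write $B,D$ for $\hat B,\hat D$. It is convenient to work with $Y=X^\T$, whose rows are indexed by time. The constants $c,C>0$ depend only on $c_0$ and $\omega$, and $\preceq$ is the semidefinite order.

We have $Y=\sum_\iota Z_\iota H_\iota$, where $\iota=(u,s)$ and the $t$-th row of $H_\iota$ is $(A_{ts}e_u)^\T$. If a matrix $M$ has rows $M_t^\T$, then (A2) and Young's inequality give
\begin{equation}\label{cov}
\sum_\iota|\tr(M^\T H_\iota)|^2=\sum_s\Big\|\sum_tA_{ts}^\T M_t\Big\|^2\le C\norm M_F^2.
\end{equation}
In particular $\norm{H_\iota}_F\le C$. Define
\[
\cS(M)=\tfrac1n\sum_\iota H_\iota MH_\iota^\T,\qquad\cS^*(M)=\tfrac1n\sum_\iota H_\iota^\T MH_\iota.
\]
By (A3) and \eqref{cov},
\begin{equation}\label{flat}
c_0\tau(M)I\preceq\cS(M),\,\cS^*(M)\preceq C\tau(M)I\qquad\text{for }M\succeq0.
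\end{equation}
Equations \eqref{scaling} read $\cS(B)=D^{-1}$ and $\cS^*(D)=B^{-1}$.

\begin{lemma}\label{lem:scaling}
These equations have exactly one positive definite solution with $\tau(B)=1$. It is real, and $cI\preceq B,D\preceq CI$.
\end{lemma}

\begin{proof}
Normalize the map $B\mapsto\cS^*(\cS(B)^{-1})^{-1}$ so that its values have $\tau=1$. By \eqref{flat} it is a continuous self-map of the set of real $B\succeq0$ with $\tau(B)=1$, and so it has a fixed point. With $D=\cS(B)^{-1}$ we get $\cS^*(D)=bB^{-1}$ for some $b>0$, and $b=\tau(B\cS^*(D))=\tau(\cS(B)D)=1$. The bounds follow from \eqref{flat}.

Let $(B',D')$ be another solution, and let $b$ be minimal with $B'\preceq bB$. If $B'\ne bB$, then \eqref{flat} gives the strict inequality $\cS(B')\prec b\cS(B)$. Hence $D'\succ D/b$, and then $B'\prec bB$. This contradicts minimality.
\end{proof}

We keep the normalization $\tau(B)=1$. For general $L_1,L_2$, the solutions of \eqref{scaling} are obtained from
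\begin{equation}\label{hat}
\hat B=L_1^{-\T}BL_1^{-1},\qquad\hat D=L_2^{-1}DL_2^{-\T}.
\end{equation}

\begin{proposition}\label{prop:que}
For every $\eps>0$ there is $\delta>0$ such that the following holds for all large $n$. Let $\mathcal U\subset\C^n$ be a deterministic subspace of dimension at most $\delta n$, and let $\mathcal Q$ be a deterministic family of at most $e^{\delta n}$ Hermitian matrices of norm at most one. Then, with probability at least $1-\eps$,
\[
|v^*Qv-\tau(QB)|\le\eps
\]
for all $Q\in\mathcal Q$ and all unit vectors $v\in\C^n$ with $\dist(Yv,\mathcal U)\le\delta\sqrt n$. The same holds for $Y^\T$, with $D/\tau(D)$ in place of $B$.
\end{proposition}

The proof uses two known results. Let $l_\iota$ be the creation operators on the full Fock space. They satisfy $l_\iota^*l_{\iota'}=\delta_{\iota\iota'}$, and the $l_\iota+l_\iota^*$ form a free semicircular family.

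\begin{enumerate}[(F1)]
\item Let $\mathbf M=M_0+\sum_\iota z_\iota M_\iota$ with deterministic Hermitian $2n\times2n$ matrices and independent centered $z_\iota$. Suppose that $|z_\iota|\le\ell$ and that $\sum_\iota|\tr(MM_\iota)|^2\le\ell\norm M_F^2/n$ for all $M$. Then, with probability at least $1-4/n$, the spectrum of $\mathbf M$ lies within distance $\eps_n$ of the spectrum of
\[
M_0\otimes1+\sum_\iota(\E z_\iota^2)^{1/2}M_\iota\otimes(l_\iota+l_\iota^*),
\]
where $\eps_n\to0$ depends only on $\ell$. This is the sharp matrix concentration theorem of \cite[Section 2.3]{BvH} with $t=2\log n$. Its parameters here are $\sigma=O(1)$ and $\sigma_*,v,R=O(n^{-1/2})$.
\item Let $F$ be a function of independent variables, and let $F_\iota$ be its infimum over the $\iota$-th variable. If $\sum_\iota(F-F_\iota)^2\le w$, then $\P(F>\E F+x)\le e^{-x^2/(2w)}$; see \cite[Theorem 6.7]{BLM}.
\end{enumerate}
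We apply both results to finite partial sums and pass to the limit with $n$ fixed. This is legitimate because $\sum_\iota\norm{H_\iota}_F^2<\infty$.

\begin{proof}[Proof of Proposition \ref{prop:que}]
We use only (A1), \eqref{cov} and \eqref{flat}, which are invariant under transposition. So it suffices to consider $Y$. Put $Q^\circ=Q-\tau(QB)I$, so that $\norm{Q^\circ}\le2$. Since $\eps$ is arbitrary and we may add $-\mathcal Q$ to $\mathcal Q$, it is enough to prove $v^*Q^\circ v\le5\eps$ for small $\eps$.

\emph{Step 1: the free model.} Let
\[
W_+=n^{-1/2}\sum_\iota H_\iota\otimes l_\iota,\qquad W_-=n^{-1/2}\sum_\iota H_\iota\otimes l_\iota^*,\qquad W=W_++W_-.
\]
By \eqref{flat}, $\norm{W_\pm}\le C$. We claim that there are $\rho,L>0$, depending only on $\eps$, $c_0$ and $\omega$, such that
\begin{equation}\label{free}
Q^\circ\preceq\eps+L^2W^*\Pi W
\end{equation}
for every orthogonal projection $\Pi$ on $\C^n$ of corank at most $\rho n$. Here matrices act on the first tensor factor.

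The map
\[
\mathcal R(M)=B^{1/2}\cS^*\big(D\,\cS(B^{1/2}MB^{1/2})D\big)B^{1/2}
\]
preserves the identity and the trace, and $\mathcal R(M)\succeq c\tau(M)I$ for $M\succeq0$. Thus $\mathcal R-c\tau(\cdot)I$ is a positive map which sends $I$ to $(1-c)I$. It follows that $\norm{\mathcal R(M)}\le(1-c)\norm M$ for traceless Hermitian $M$. Since $B^{1/2}Q^\circ B^{1/2}$ is traceless, a Neumann series gives a Hermitian $M$ with
\[
M-\mathcal R(M)=B^{1/2}Q^\circ B^{1/2},\qquad\norm M\le C.
\]
For small $\eta>0$ put $\beta=B^{1/2}(I+\eta M)B^{1/2}$. Expanding the inverses, we obtain
\begin{equation}\label{expand}
\big\|\cS^*(\cS(\beta)^{-1})-\beta^{-1}-\eta Q^\circ\big\|\le C\eta^2.
\end{equation}

Let $\Pi'$ be the orthogonal projection with kernel $\cS(\beta)^{-1/2}\ker\Pi$, and put $F=\Pi'\cS(\beta)^{-1/2}$. Then $F=F\Pi$ and $\norm F\le C$. The matrix $\cS(\beta)^{-1}-F^*F$ is positive semidefinite with trace at most $C\rho n$. Hence, by \eqref{flat},
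\[
(FW_+)^*(FW_+)=\cS^*(F^*F)\succeq\cS^*(\cS(\beta)^{-1})-C\rho.
\]
On the other hand $(FW_-)\beta(FW_-)^*=F\cS(\beta)F^*\preceq1$, and therefore $(FW_-)^*(FW_-)\preceq\beta^{-1}$. For a unit vector $\phi$, these bounds and \eqref{expand} give
\[
\eta\ip{\phi,Q^\circ\phi}-C\eta^2-C\rho\le\norm{FW_+\phi}^2-\norm{FW_-\phi}^2\le C\norm{FW\phi}\le C\norm{\Pi W\phi}.
\]
Taking $\eta$ to be a small multiple of $\eps$ and $\rho=\eta^2$, we get \eqref{free}.

\emph{Step 2: bounded noise.} Let $Y'=\sum_\iota Z_\iota'H_\iota$, where the $Z'_\iota$ are independent, standardized and bounded by $\ell$. Fix $\Pi$ as above, and put $\Delta=L\Pi Y'/\sqrt n$ and
\[
\Lambda=\max_{\norm w\le1}\big(w^*Q^\circ w-\norm{\Delta w}^2\big)\in[0,2].
\]
A number $\lambda$ is an eigenvalue of $Q^\circ-\Delta^*\Delta$ if and only if
\[
\mathbf M_\lambda=\begin{pmatrix}Q^\circ-\lambda&\Delta^*\\ \Delta&I\end{pmatrix}
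\]
is singular. For $\lambda\in[2\eps,2]$, inequality \eqref{free} and the Schur complement formula show that the free version of $\mathbf M_\lambda$ is invertible, with inverse bounded in terms of $\eps$ and $L$. Apply (F1) on a sufficiently fine fixed grid of values $\lambda$, and use $\norm{\mathbf M_\lambda-\mathbf M_{\lambda'}}=|\lambda-\lambda'|$. This gives $\P(\Lambda\ge2\eps)\to0$, uniformly in $Q$ and $\Pi$. So $\E\Lambda\le3\eps$ for large $n$.

A maximizer $w$ satisfies $\norm{\Delta w}^2\le2$. Changing $Z_\iota'$ decreases $\Lambda$ by at most
\[
4L\ell\,n^{-1/2}|\ip{\Delta w,H_\iota w}|+4L^2\ell^2n^{-1}\norm{H_\iota w}^2.
\]
By \eqref{cov} we have $\sum_\iota|\ip{\Delta w,H_\iota w}|^2\le C$ and $\sum_\iota\norm{H_\iota w}^4\le Cn$. Thus (F2) yields $\P(\Lambda>4\eps)\le e^{-c'n}$, with $c'>0$ depending on $\eps$, $L$ and $\ell$. If $\delta<c'/2$, a union bound shows that with probability tending to one
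\begin{equation}\label{bounded}
v^*Q^\circ v\le4\eps+L^2\norm{\Pi Y'v}^2/n\qquad\text{for all }Q\in\mathcal Q\text{ and }\norm v=1.
\end{equation}

\emph{Step 3: general noise.} Fix a large level $b$. We may realize each noise variable as $Z=(1-\chi)Z^{(1)}+\chi Z^{(2)}$, with three independent variables on the right. Here $\chi$ is Bernoulli with mean $\P(|Z|>b)$, while $Z^{(1)}$ and $Z^{(2)}$ have the laws of $Z$ given $|Z|\le b$ and given $|Z|>b$. Let $Z'$ be the standardization of $Z^{(1)}$, and put
\[
Z''=\chi Z^{(2)}-\E\chi Z^{(2)},\qquad Z'''=Z-Z'-Z''.
\]
Then $Z'$ is independent of $Z''$, and $Z'$ and $Z'''$ are bounded in terms of $b$. The variables $Z''$ and $Z'''$ are centered. By (A1), their variances are at most $\sigma_b^2$, where $\sigma_b\to0$ as $b\to\infty$.

Decompose $Y=Y'+Y''+Y'''$ accordingly. By (F1), applied to the Hermitian dilation, $\norm{Y'''}\le(C\sigma_b+o(1))\sqrt n$ with probability tending to one. Let $\ker\Pi$ be spanned by $\mathcal U$ and the first $\lfloor\rho n/2\rfloor$ left singular vectors of $Y''$. Then
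\[
\E\norm{\Pi Y''}^2\le\frac{2\,\E\norm{Y''}_F^2}{\rho n}\le C\sigma_b^2n/\rho.
\]
Choose $b$ so large that $\norm{\Pi Y''}+\norm{Y'''}\le\sqrt{\eps n}/(2L)$ with probability at least $1-\eps/2$ for large $n$. Then choose $\delta<\min\{c'/2,\ \rho/2,\ \sqrt\eps/(2L)\}$. The projection $\Pi$ is independent of $Y'$, so \eqref{bounded} applies. For the vectors $v$ in the statement, its last term is at most $\eps$.
\end{proof}

Put $\mathcal D_\eta=(YY^\T+\eta)^{-1/2}$ for $\eta>0$, and also for $\eta=0$ if $Y$ is invertible.

\begin{corollary}\label{cor:deloc}
For every $\eps>0$ there is $\delta>0$ such that, for large $n$ and with probability at least $1-\eps$,
\[
\sum_{a\in J}\norm{\mathcal D_\eta e_a}^2\le\eps\norm{\mathcal D_\eta}_F^2+\delta^{-2}\qquad\text{for all }\eta\text{ and all }|J|\le\delta n.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:que} to $Y^\T$ and the coordinate projections of rank at most $\delta n$, with $\delta$ small. It shows that every unit eigenvector of $YY^\T$ with eigenvalue at most $\delta^2n$ has squared norm at most $\eps$ on $J$. The other eigenvalues contribute at most $n/(\delta^2n)$.
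\end{proof}

\section{Dependence on finitely many noise vectors}\label{sec:local}

If the rows of $Y$ were independent, we could restrict a few of them to the kernel of the others and apply the central limit theorem. In our model a single noise vector enters all rows. We therefore split its influence into a part of bounded rank and a small remainder.

Equip the operators $\ell^2(U)\to\R^n$ with the inner product $\ip{\Psi,\Psi'}_B=\tau(B\Psi\Psi'^\T)$. Note that $\norm\Psi_B\le\norm\Psi$. On this space consider, for $s\in\Z$, the positive operator
\[
\Theta_s=\sum_{t=1}^n\omega_{t-s}^{-1}\ip{A_{ts},\cdot\,}_B\,A_{ts}.
\]
Its $t$-th summand has rank at most one and trace at most $\omega_{t-s}$. Fix a threshold $\mu>0$. Let $\psi_{s1},\dots,\psi_{sr_s}$ be orthonormal eigenvectors for the eigenvalues larger than $\mu$. Let $V_s$ be their span and $P_s$ the projection onto $V_s$. Put $A_{ts}^\perp=A_{ts}-P_sA_{ts}$ and $\Theta_s^\perp=(I-P_s)\Theta_s$.

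The eigenvalue equation gives $\norm{\psi_{sl}}\le C/\mu$, and clearly $r_s\le C/\mu$. Hence $\norm{A_{ts}^\perp}\le C_\mu\omega_{t-s}$. Moreover,
\begin{equation}\label{tail}
\norm{A_{ts}^\perp}_B^2\le\min\{\omega_{t-s}^2,\ \mu\,\omega_{t-s}\},\qquad
r_s\mu+\tr\Theta_s^\perp\le h(\mu):=\inf_{j\ge0}\Big((2j+1)\mu+\sum_{|k|>j}\omega_k\Big).
\end{equation}
The first bound follows from $\Theta_s^\perp\preceq\mu$. The second holds because the eigenvalues of $\Theta_s$ after the first $2j+1$ have sum at most $\sum_{|k|>j}\omega_k$. Note that $h(\mu)\to0$ as $\mu\to0$.

Let $I\subset\Z$ be a nonempty finite set, and let $\cF$ be generated by the $\bZ_s$ with $s\notin I$. Let $Y^0$ be the matrix $Y$ with the $\bZ_s$, $s\in I$, replaced by zero. Define the matrices $\Omega$ and $R$ and the map $\Phi:\bigoplus_{s\in I}V_s\to\R^n$ by
\[
\Omega=\diag\Big(\sum_{s\in I}\omega_{t-s}\Big)_{t\le n},\qquad
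(Rv)_t=\sum_{s\in I}v\cdot A_{ts}^\perp\bZ_s,\qquad
(\Phi f)_t=\sum_{s\in I}\ip{A_{ts},f_s}_B.
\]
Put $\mathcal E=(\ker\Phi)^\perp$ and $d=\dim\mathcal E\le\sum_{s\in I}r_s$. The vectors $v$ with $Y^0v\in\operatorname{ran}\Phi$ form a space of dimension at least $d$. So there are an isometry $N:\R^d\to\R^n$ and a linear map $M_0:\R^d\to\mathcal E$, both $\cF$-measurable, with $Y^0N=\Phi M_0$. Finally, let $Gy$ be the orthogonal projection onto $\mathcal E$ of
\[
\Big(\sum_l(Ny\cdot\psi_{sl}\bZ_s)\,\psi_{sl}\Big)_{s\in I}.
\]
With $M=M_0+G$ we then have the identities
\begin{equation}\label{reduction}
(Y-Y^0)N=\Phi G+RN,\qquad YN=\Phi M+RN.
\end{equation}
We regard $G$ as a $d\times d$ matrix by fixing an orthonormal basis of $\mathcal E$.

\begin{lemma}\label{lem:clt}
The following statements hold uniformly over sets $I$ of bounded cardinality.
\begin{enumerate}[(a)]
\item For fixed $\mu$ and $k$,
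\[
\sup_{\mathcal A}|\P(G\in\mathcal A\mid\cF)-\P(G_d\in\mathcal A)|\to0\quad\text{in probability}.
\]
The supremum is over all Boolean combinations of at most $k$ sets $\{p>0\}$, where $p$ is a polynomial of degree at most $k$.
\item $\lim_{\mu\to0}\limsup_{n\to\infty}\P(\norm{\Omega^{-1/2}RN}>x)=0$ for every $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the complex span of $\operatorname{ran}\Phi$ and of the $e_t$ with $\dist(t,I)\le\sqrt n$. Its dimension is $o(n)$. The remaining rows of $Y-Y^0$ have expected squared Frobenius norm at most $n|I|\sum_{|k|>\sqrt n}\omega_k^2=o(n)$. Therefore $\dist(Yv,\mathcal U)=o_P(\sqrt n)$, uniformly over unit vectors $v$ in the complex range of $N$.

Let $\Psi,\Psi'$ be deterministic operators of bounded norm. Apply Proposition \ref{prop:que} to the Hermitian and the anti-Hermitian part of $\Psi\Psi'^\T$, and polarize. This gives
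\[
N^\T\Psi\Psi'^\T N=\ip{\Psi,\Psi'}_B\,I_d+o_P(1).
\]
For each $x>0$ only $O(n)$ columns $\Psi e_u$ have norm larger than $x$. Applying the proposition to the rank one projections onto these columns, we get $\max_u\norm{N^\T\Psi e_u}=o_P(1)$.

By (A1), Lindeberg's theorem now applies conditionally on $\cF$. For any bounded number of such operators $\Psi_j$, the vectors $N^\T\Psi_j\bZ_s$, $s\in I$, are asymptotically jointly normal with covariances $\delta_{ss'}\ip{\Psi_j,\Psi_{j'}}_BI_d$. Precisely, the bounded Lipschitz distance between the two laws tends to zero in probability.

(a) Taking the $\psi_{sl}$ as operators, we see that the conditional law of $G$ approaches that of $G_d$. It remains to note that weak convergence to a Gaussian law is uniform over the sets $\mathcal A$. Indeed, realize the weak convergence almost surely, and take any sequence of nonzero polynomials of degree at most $k$. After normalization they converge along a subsequence to a nonzero polynomial, which almost surely does not vanish at $G_d$. Their signs at the approximating matrices and at $G_d$ then eventually agree.

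(b) Let $\Xi_s$ be the matrix with rows $\omega_{t-s}^{-1/2}(N^\T A_{ts}^\perp\bZ_s)^\T$. By the Cauchy--Schwarz inequality,
\[
\norm{\Omega^{-1/2}RN}^2\le\sum_{s\in I}\norm{\Xi_s}^2.
\]
The rows with $|t-s|>j$ have expected squared Frobenius norm at most $dC_\mu^2\sum_{|k|>j}\omega_k$. For fixed $\mu$, this is negligible when $j$ is large. The other rows asymptotically form a Gaussian matrix with $d$ independent columns, whose covariance has trace at most $\tr\Theta_s^\perp$ and norm at most $\mu$. By Chevet's inequality \cite{LT} and \eqref{tail}, the expected norm of this Gaussian matrix is at most
\[
C\big(\sqrt{\tr\Theta_s^\perp}+\sqrt{d\mu}\big)\le C\sqrt{|I|\,h(\mu)},
\]
which tends to zero with $\mu$.
\end{proof}

A noise vector has length of order $\sqrt n$, and $Y^{-1}$ depends on it. The next lemma shows that its inner products with the nearby columns of $Y^{-1}$ are nevertheless bounded.

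\begin{lemma}\label{lem:cavity}
For all $k,\Lambda,\eps>0$ there is $C'$ such that, whenever $|I|\le k$, $s\in I$ and $\Psi$ is deterministic with $\norm\Psi\le1$,
\[
\P\big(Y\text{ is invertible},\ \norm{Y^{-1}\Omega^{1/2}}_F^2\le\Lambda,\ \norm{\Omega^{1/2}Y^{-\T}\Psi\bZ_s}>C'\big)\le\eps.
\]
\end{lemma}

\begin{proof}
Choose $j$ such that $\eta:=k\sum_{|i|>j}\omega_i\le\min\{1,\eps^2/(72(\Lambda+1))\}$, and put $b=k(2j+1)$. Let $\bar Y$ and $\bar Y^0$ be obtained from $\Omega^{-1/2}Y$ and $\Omega^{-1/2}Y^0$ by deleting the rows within distance $j$ of $I$. Put
\[
T=b+\bar Y^\T\bar Y,\qquad T_0=b+\bar Y^{0\T}\bar Y^0,\qquad E=\bar Y-\bar Y^0.
\]
At most $b$ rows are deleted, and each deletion increases the trace of the inverse by at most $1/b$. Hence $\tr T^{-1}\le\Lambda+1$ on the event in question.

The matrix $E$ is centered and independent of $\cF$, and $\E E^\T E\preceq\eta$ by (A2). In particular $\E(T\mid\cF)\preceq2T_0$. By Markov's inequality, the following three bounds hold with probability at least $1-\eps$:
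\[
\tr(T_0^{-1}TT_0^{-1})\le\tfrac6\eps\tr T_0^{-1},\qquad
\norm{ET_0^{-1/2}}_F^2\le\tfrac{3\eta}\eps\tr T_0^{-1},\qquad
\norm{T_0^{-1/2}\Psi\bZ_s}^2\le\tfrac3\eps\tr T_0^{-1}.
\]
By the Cauchy--Schwarz inequality, $(\tr T_0^{-1})^2\le\tr T^{-1}\,\tr(T_0^{-1}TT_0^{-1})$. So the first bound gives $\tr T_0^{-1}\le6(\Lambda+1)/\eps$. The second then gives $\norm{Ev}\le\frac12\norm{T_0^{1/2}v}$, and thus $\norm{T_0^{1/2}v}\le2\norm{T^{1/2}v}$, for all $v$. By the third,
\[
|v\cdot\Psi\bZ_s|^2\le72(\Lambda+1)\eps^{-2}\,v^\T Tv.
\]
Now take $v=Y^{-1}\Omega^{1/2}x$ with $\norm x=1$. For this vector $v^\T Tv\le b\Lambda+1$.
\end{proof}

We next construct directions in the noise which essentially move a single row of $Y$. In the Gaussian case they correspond to the error made in interpolating this row from all the others. Given $m\ge1$ and $\pi_1,\dots,\pi_n\in\R^n$, put $I_a=\{a-m,\dots,a+m\}$ and
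\[
\gamma_{as}=\sum_t\pi_a(t)A_{ts},\qquad f_a=(P_s\gamma_{as})_{s\in I_a},\qquad q_a(t)=\sum_{s\in I_a}\ip{A_{ts},P_s\gamma_{as}}_B.
\]
Extended by zero, $f_a$ satisfies $\Phi f_a=q_a$ whenever $I\supset I_a$.

\begin{lemma}\label{lem:test}
For every small $\eps>0$ there are $m$, $\mu_0>0$, $C_\eps$ and a summable sequence $\omega'$, all independent of $n$, such that for each $\mu\le\mu_0$ the $\pi_a$ can be chosen with the following properties.
\begin{enumerate}[(a)]
\item $\norm{\gamma_{as}}\le\omega'_{s-a}$ and $\sum_{|k|>m}\omega_k'\le\eps$. The matrices $(\pi_1,\dots,\pi_n)$ and $(q_1,\dots,q_n)$ have absolute row and column sums at most $C_\eps$.
\item $\norm{f_a}=1$ for all $a$.
\item $\norm{(q_1,\dots,q_n)-\diag(D_{aa}^{-1/2})}\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(D^{-1})_{tt'}=\cS(B)_{tt'}=\sum_s\ip{A_{ts},A_{t's}}_B$. So the entries of $D^{-1}$ are dominated by a fixed summable function of $t-t'$. The spectrum of $D^{-1}$ lies in a fixed compact subset of $(0,\infty)$. Given $\eps'>0$, we can therefore find a polynomial, independent of $n$, whose value $\tilde D$ at $D^{-1}$ satisfies $\norm{\tilde D-D}\le\eps'$. The entries of $\tilde D$ are again dominated by a fixed summable function of $t-t'$.

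Take first $\pi_a=\tilde De_a$. Then $\norm{\gamma_{as}}\le\omega'_{s-a}$ for a summable $\omega'$, and
\[
|(D^{-1}\tilde D)_{ta}-q_a(t)|\le\sum_{|s-a|>m}\omega_{t-s}\omega'_{s-a}+\sum_s\norm{A_{ts}^\perp}_B\,\omega'_{s-a}.
\]
By \eqref{tail} and dominated convergence, the row and column sums of the right-hand side tend to zero as $m\to\infty$ and $\mu\to0$, uniformly in $n$. The Schur test gives $\norm{(q_1,\dots,q_n)-I}\le C\eps'$ for large $m$ and small $\mu$. Consequently
\[
\norm{f_a}^2=\pi_a\cdot q_a=D_{aa}+O(\eps').
\]
Now replace $\pi_a$ by $\pi_a/\norm{f_a}$, which changes $\omega'$ by a bounded factor. The claims follow by choosing $\eps'$ small, then $m$ large and $\mu_0$ small.
\end{proof}

\section{Proof of the theorem}\label{sec:proof}

Let $a_1,\dots,a_K$ be iid random times, independent of the noise, with
\[
\P(a_1=a)=\frac{D_{aa}}{n\tau(D)}\le\frac Cn,\qquad a=1,\dots,n.
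\]
Put $z_a=D_{aa}^{-1/2}Y^{-1}e_a$ and $\Sigma_K=(z_{a_i}\cdot z_{a_j})_{i,j\le K}$. We prove in turn that
\begin{enumerate}[(i)]
\item $Y$ is invertible with probability tending to one, and $\norm{Y^{-1}}_F^2=O_P(n)$;
\item $\Sigma_K\xrightarrow{D}(G_KG_K^\T)^{-1}$ for every fixed $K\ge2$;
\item the theorem holds for $L_1=L_2=I$;
\item the theorem holds in general.
\end{enumerate}

\medskip\noindent(i).
Let $c_1>0$ be a lower bound for the numbers $D_{aa}^{-1/2}$. Apply Lemma \ref{lem:test} with some $\eps\le c_1/4$, which fixes $m$. Let $\eps_1\in(0,1/4)$, and take $\delta$ from Corollary \ref{cor:deloc} for $\eps_1$. Write $\Omega_a$ for the matrix $\Omega$ belonging to $I_a$. For any matrix $\mathcal D$,
\begin{equation}\label{average}
\sum_a\norm{\mathcal D\Omega_a^{1/2}}_F^2\le C_m^2\norm{\mathcal D}_F^2,\qquad C_m^2=(2m+1)\sum_k\omega_k.
\end{equation}
Put $b=3/(\eps_1\delta)$. Call $a$ \emph{good} if there is a vector $v$ with
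\[
\norm v\le b,\qquad\norm{\Omega_a^{-1/2}(Yv-q_a)}\le c_1/(4C_m).
\]

We use \eqref{reduction} with $I=I_a$. Let $f$ be the projection of $f_a$ onto $\mathcal E$, so that $\Phi f=q_a$ and $0<\norm f\le1$. For every deterministic $M_0$,
\[
\P\big(\norm{(M_0+G_d)^{-1}f}>b\big)\le1/b.
\]
This is the argument of \cite{SST}. After a rotation $f$ is a multiple of $e_1$, and $\norm{(M_0+G_d)^{-1}e_1}^{-1}$ is the distance from the first row to the span of the others. Given the other rows, this distance is the modulus of a normal variable with variance one.

By Lemma \ref{lem:clt}(a), $M$ is invertible and $y=M^{-1}f$ has norm at most $b$ with probability at least $1-1/b-o(1)$. The vector $v=Ny$ satisfies $Yv-q_a=RNy$. By Lemma \ref{lem:clt}(b) we can therefore fix $\mu$ so small that, for large $n$, each $a$ is good with probability at least $1-\eps_1\delta$. Then, with probability at least $1-2\eps_1$, at most $\delta n$ times are not good and the conclusion of Corollary \ref{cor:deloc} holds.

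On this event let $\mathcal D=\mathcal D_\eta$ with $\eta>0$. Since $\norm{\mathcal DY}\le1$, every good $a$ satisfies
\[
\norm{\mathcal Dq_a}\le b+\frac{c_1}{4C_m}\norm{\mathcal D\Omega_a^{1/2}}_F.
\]
Hence, by \eqref{average},
\[
\Big(\sum_{a\text{ good}}\norm{\mathcal Dq_a}^2\Big)^{1/2}\le b\sqrt n+\frac{c_1}4\norm{\mathcal D}_F.
\]
By Lemma \ref{lem:test}(c) and Corollary \ref{cor:deloc}, the left-hand side is at least
\[
c_1\Big(\frac{\sqrt3}2\norm{\mathcal D}_F-\frac1\delta\Big)-\frac{c_1}4\norm{\mathcal D}_F\ge\frac{c_1}2\norm{\mathcal D}_F-\frac{c_1}\delta.
\]
So $\norm{\mathcal D_\eta}_F\le4b\sqrt n/c_1+4/\delta$ for all $\eta>0$. Letting $\eta\to0$ proves (i).

\medskip\noindent(ii).
Apply Lemma \ref{lem:test} with a small $\eps$, and use \eqref{reduction} with $I=I_{a_1}\cup\dots\cup I_{a_K}$, conditionally on the random times. We include these times in $\cF$. We write $o_*(1)$ for quantities that tend to zero in probability when we let first $n\to\infty$, then $\mu\to0$, and finally $\eps\to0$.

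By (i) and \eqref{average}, $\norm{Y^{-1}\Omega^{1/2}}_F$ is tight for fixed $\eps$, and it does not depend on $\mu$. Put $\tilde N=N-Y^{-1}RN$. By \eqref{reduction} and Lemma \ref{lem:clt}(b),
\begin{equation}\label{Ntilde}
Y\tilde N=\Phi M,\qquad\norm{\tilde N-N}=o_*(1).
\end{equation}

\emph{A $K$-dimensional problem.} The distances between the $a_i$ tend to infinity in probability. So the $f_{a_i}$ are orthonormal with probability tending to one. Since $(\Phi^*\pi_{a_i})_s=P_s\gamma_{a_is}$ for $s\in I$, we also have $\norm{\Phi^*\pi_{a_i}-f_{a_i}}=o_P(1)$. Let $f_i'$ be the projection of $f_{a_i}$ onto $\mathcal E=\operatorname{ran}\Phi^*$. Let $\mathcal T$ be the span of the $f_i'$, and let $(f_i^*)$ be the dual basis of $(f_i')$ in $\mathcal T$. Then
\begin{equation}\label{dual}
\Phi f_i'=q_{a_i},\qquad f_i^*=\Phi^*\pi_{a_i}+o_P(1),\qquad\ip{f_i^*,f_j^*}=\delta_{ij}+o_P(1).
\end{equation}

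By Lemma \ref{lem:clt}(a), $M$ is invertible with probability tending to one. Then $\mathcal K=M^{-1}\mathcal T$ has dimension $K$. With $P_{\mathcal K}$ the orthogonal projection onto $\mathcal K$, define
\[
g_i=P_{\mathcal K}G^\T f_i^*,\qquad\varrho_i=P_{\mathcal K}M_0^\T f_i^*,\qquad m_i=\varrho_i+g_i.
\]
For $y\in\mathcal K$ we have $My=\sum_i(m_i\cdot y)f_i'$. So \eqref{Ntilde} gives
\begin{equation}\label{exact}
Y\tilde Ny=\sum_{i=1}^K(m_i\cdot y)\,q_{a_i},\qquad y\in\mathcal K.
\end{equation}

Suppose for a moment that $G$ is standard Gaussian and independent of $\cF$. The space $\mathcal K$ and the $\varrho_i$ are determined by $\cF$ and $P_{\mathcal T^\perp}G$. Given these, the $g_i$ are centered normal vectors in $\mathcal K$ with covariances $\ip{f_i^*,f_j^*}I$. For the actual matrix $G$, note that the $g_i$ and $\varrho_i$ are rational functions of $G$ of bounded degree, with $\cF$-measurable coefficients. Lemma \ref{lem:clt}(a) and \eqref{dual} therefore give, for fixed $\eps$ and $\mu$,
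\begin{gather}
(g_i\cdot g_j)_{i,j\le K}\xrightarrow{D}G_KG_K^\T\quad\text{conditionally on $\cF$, in probability},\label{wishart}\\
\limsup_{n\to\infty}\P\big(\dist(g_i,\R\varrho_i)\le x\big)\le x\quad\text{for all }x>0.\label{angle}
\end{gather}
The second statement uses $K\ge2$.

\emph{The shift vanishes.} We show that $\varrho_i=o_*(1)$. Put
\[
\zeta_i=(Y-Y^0)^\T\pi_{a_i}=\sum_{s\in I}\gamma_{a_is}\bZ_s.
\]
By \eqref{reduction},
\[
\zeta_i\cdot\tilde Ny=\ip{\Phi^*\pi_{a_i},Gy}+\big(\Omega^{1/2}\pi_{a_i}-\Omega^{1/2}Y^{-\T}\zeta_i\big)\cdot\Omega^{-1/2}RNy.
\]
By Lemmas \ref{lem:cavity} and \ref{lem:test}(a), the vector in parentheses is tight for fixed $\eps$, uniformly in $\mu$. The matrix $G$ is tight for fixed $\eps$ and $\mu$. Using Lemma \ref{lem:clt}(b) and \eqref{dual}, we conclude that
\begin{equation}\label{zeta}
\zeta_i\cdot\tilde Ny=g_i\cdot y+o_*(1)\qquad\text{uniformly over unit vectors }y\in\mathcal K.
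\end{equation}

Let $\mathcal W_i=Y^{-1}\operatorname{span}\{q_{a_j}:j\ne i\}$. This space does not depend on $a_i$. Choose an orthonormal basis of it which does not depend on $a_i$ either, and let $w$ be one of the basis vectors. We claim that
\begin{equation}\label{offdiag}
\zeta_i\cdot w=\pi_{a_i}\cdot Yw-w\cdot Y^{0\T}\pi_{a_i}=o_*(1).
\end{equation}
Both terms are estimated by averaging over $a_i$.

For the first term write $Yw=\sum_{j\ne i}x_jq_{a_j}$, and read off the coordinates at the times $a_j$, $j\ne i$. By Lemma \ref{lem:test}(c), when these times are distinct,
\[
\Big(\sum_{j\ne i}x_j^2\Big)^{1/2}\le C\Big(\sum_{j\ne i}\norm{\bX_{a_j}}^2\Big)^{1/2}=O_P(\sqrt n).
\]
By Lemma \ref{lem:test}(a) it follows that
\[
\frac1n\sum_a|\pi_a\cdot Yw|\le\frac{C_\eps}n\sum_t|(Yw)_t|=O_P(n^{-1/2}).
\]

For the second term put $I'=\bigcup_{j\ne i}I_{a_j}$. If $a_i=a$, then
\[
Y^{0\T}\pi_a=\sum_{|k|>m}\mathbf V_{ak},\qquad\mathbf V_{ak}=\mathbf 1_{\{a+k\notin I'\}}\,\gamma_{a,a+k}\bZ_{a+k}.
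\]
Given $I'$ and $k$, the vectors $\mathbf V_{1k},\dots,\mathbf V_{nk}$ are independent and centered, with covariance matrices of norm at most $(\omega_k')^2$. Symmetrization with random signs $\sigma_a$ and the contraction principle \cite{LT} give
\[
\E\sup_{\norm{w'}\le1}\sum_a|w'\cdot\mathbf V_{ak}|\le n\omega_k'+2\,\E\Big\|\sum_a\sigma_a\mathbf V_{ak}\Big\|\le3n\omega_k'.
\]
Summing over $|k|>m$, we find that the second term in \eqref{offdiag} has expected modulus at most $C\eps$. This proves \eqref{offdiag}.

If $y\in\mathcal K$ is orthogonal to $m_i$, then $\tilde Ny\in\mathcal W_i$ by \eqref{exact}. Hence \eqref{Ntilde}, \eqref{zeta} and \eqref{offdiag} yield $\dist(g_i,\R m_i)=o_*(1)$. The parallelogram spanned by $g_i$ and $\varrho_i$ has the same area as the one spanned by $g_i$ and $m_i$. Therefore
\[
\norm{\varrho_i}\dist(g_i,\R\varrho_i)=\norm{m_i}\dist(g_i,\R m_i)\le(\norm{\varrho_i}+\norm{g_i})\,o_*(1).
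\]
In view of \eqref{wishart} and \eqref{angle}, this forces $\varrho_i=o_*(1)$.

\emph{Conclusion.} Let $(y_j)$ be the basis of $\mathcal K$ dual to $(m_i)$. Its Gram matrix is the inverse of $(m_i\cdot m_j)_{i,j}$, and $Y^{-1}q_{a_j}=\tilde Ny_j$ by \eqref{exact}. By Lemma \ref{lem:test}(c), the average of $\norm{Y^{-1}q_{a_j}-z_{a_j}}^2$ over $a_j$ is at most $C\eps^2\norm{Y^{-1}}_F^2/n$. Together with (i) and \eqref{Ntilde}, this gives
\begin{equation}\label{gram}
\Sigma_K=\big((g_i\cdot g_j)_{i,j\le K}\big)^{-1}+o_*(1).
\end{equation}
The left-hand side depends on neither $\eps$ nor $\mu$. So (ii) follows from \eqref{wishart}.

\medskip\noindent(iii).
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $XX^\T$, and let $\E_a$ denote the expectation over the random times only. Put
\[
S_K=\frac1K\sum_{i=1}^Kz_{a_i}z_{a_i}^\T,\qquad S=\E_aS_K=\frac{Y^{-1}Y^{-\T}}{n\tau(D)}.
\]
The matrix $S_K$ has the same nonzero eigenvalues as $\Sigma_K/K$. Since $\kappa_n=\tau(D)$, the eigenvalues of $S$ are $1/(n\kappa_n\lambda_j)$.

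Fix $\Lambda$ and $\eps$, and take $\delta$ from Corollary \ref{cor:deloc}. Suppose that its conclusion holds and that $\norm{Y^{-1}}_F^2\le\Lambda n$. Then the set $J=\{a:\norm{Y^{-1}e_a}^2>\Lambda/\delta\}$ has at most $\delta n$ elements. Since $\norm{Y^{-1}e_a}=\norm{\mathcal D_0e_a}$, we get
\[
\E_a\norm{z_{a_1}}^2\mathbf 1_{\{a_1\in J\}}\le C\big(\eps\Lambda+\delta^{-2}n^{-1}\big).
\]
For the summands with $a_i\notin J$ we bound the variance in the Frobenius norm. This gives
\[
\E_a\norm{S_K-S}\le C\big(\eps\Lambda+\delta^{-2}n^{-1}+\Lambda\delta^{-1}K^{-1/2}\big).
\]
Choosing $\Lambda$ large by (i), and then $\eps$ small, we obtain for every $x>0$
\begin{equation}\label{sampling}
\lim_{K\to\infty}\limsup_{n\to\infty}\P(\norm{S_K-S}>x)=0.
\end{equation}

By (ii), the $k$ largest eigenvalues of $S_K$ converge in distribution to the reciprocals of the $k$ smallest eigenvalues of $KG_KG_K^\T$. As $K\to\infty$, these converge to $(1/\xi_1,\dots,1/\xi_k)$. Weyl's inequality, \eqref{sampling} and \cite[Theorem 3.2]{Billingsley} now prove (iii).

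\medskip\noindent(iv).
Multiplying $L_1$ or $L_2$ by a scalar does not change $\kappa_n\hat\lambda_j$. So we may assume $\norm{L_1^{-1}}=\norm{L_2^{-1}}=1$. By \eqref{hat} and (A4), the numbers $b_1=\tau(\hat B)$ and $b_2=\tau(\hat D)/\tau(D)$ lie in $[c,1]$, and $\kappa_n=b_1b_2\tau(D)$.

Fix $j\ge k$, and truncate the singular value decomposition of $X^{-1}$:
\[
X^{-1}=U_j\diag(\lambda_1^{-1/2},\dots,\lambda_j^{-1/2})V_j^\T+E_j,\qquad\norm{E_j}^2\le\norm{X^{-1}}_F^2/j.
\]
By (iii), $\lambda_j=O_P(1/n)$. Hence Proposition \ref{prop:que} applies to $Y$ on the range of $V_j$, and to $Y^\T$ on the range of $U_j$. It gives
\[
V_j^\T L_1^{-1}L_1^{-\T}V_j=b_1I_j+o_P(1),\qquad U_j^\T L_2^{-\T}L_2^{-1}U_j=b_2I_j+o_P(1).
\]
Since $\hat X^{-1}=L_2^{-1}X^{-1}L_1^{-1}$, Weyl's inequality shows that for $i\le k$
\[
\big|(n\hat\lambda_i)^{-1/2}-(b_1b_2)^{1/2}(n\lambda_i)^{-1/2}\big|\le o_P(1)+\norm{X^{-1}}_F/\sqrt{jn}.
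\]
Let $n\to\infty$ and then $j\to\infty$, and use (i) and (iii). This proves the convergence in Theorem \ref{main}. The distribution function of $\xi_1$ is given in \cite{Edelman}; see also \cite[Theorem 1.1]{TV}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
The model \eqref{separable} has the form \eqref{model} with $U=\Z$ and $A_{ts}=c_{t-s}(\theta_{i-u})_{i,u}$, so (A2) holds. The covariance of $X$ is the tensor product of two Toeplitz matrices $T_\theta$ and $T_c$, with symbols $|\hat\theta|^2$ and $|\hat c|^2$. The symbols are continuous and positive, so (A3) holds. The pair $(T_\theta^{-1},T_c^{-1})$ solves \eqref{scaling}, and Szeg\H{o}'s theorem gives $\kappa_n\to\kappa$. Thus $n\kappa\lambda_1$ converges to $\xi_1$.

By \cite[Theorem 3.1 and Example 3.2]{HM},
\[
a_{n^2}^{-2}\Big(\lambda_n-\max_{i,t\le n}Z_{it}^2\sum_k\theta_k^2\sum_jc_j^2\Big)\xrightarrow{P}0.
\]
This gives the stated limit of the second component.

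It remains to prove independence. In part (ii) we have $\norm{Y-Y^0}_F=O_P(\sqrt n)$, and $\sqrt n=o(a_{n^2})$ because $\alpha<4$. So $a_{n^2}^{-2}\lambda_n$ differs by $o_P(1)$ from an $\cF$-measurable variable. Since \eqref{wishart} holds conditionally on $\cF$, equation \eqref{gram} shows that $\Sigma_K$ and $a_{n^2}^{-2}\lambda_n$ converge jointly to independent limits. By \eqref{sampling}, the same is true of $n\kappa\lambda_1$ and $a_{n^2}^{-2}\lambda_n$.
\end{proof}

\end{document}
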